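# Tight PAC-Bayes Bounds with Complexity Measures from an Optimal Number of Gibbs Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Viallard et al. (2024) gave a computable generalization bound for a hypothesis sampled from the Gibbs distribution of an arbitrary complexity measure. On average, their bound pays a symmetrized KL divergence, which can be exponentially larger than the usual PAC-Bayesian one. We prove a more general bound that uses a few draws at random intermediate temperatures. It needs no boundedness, smoothness or moment assumption on the complexity measure, and its simplest case is their theorem with $1/\delta$ in place of $4/\delta^2$. With more draws, it approaches the uncomputable disintegrated KL divergence. We determine, up to universal constants, how many draws any black-box bound needs for a given precision, and show that ours attains this number. The number is of smaller order than for the Riemann sums used in the most recent bounds.

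## 1 INTRODUCTION

Generalization bounds control the gap between the true and the empirical risk through a complexity term that is usually dictated by the proof. Viallard et al. (2024) let the user choose it. Given any function $\mu$ of the hypothesis and the data, they sample a hypothesis $h$ from the Gibbs posterior $\rho_{\mathcal S}\propto e^{-\mu}$ and bound its gap by comparing it with one draw from the prior $\pi$. No normalization constant is needed.

This comparison has a cost. Its mean is $\mathrm{KL}(\rho_{\mathcal S}\|\pi)+\mathrm{KL}(\pi\|\rho_{\mathcal S})$, whereas the uncomputable bound of Rivasplata et al. (2020) pays only the first term. With $m$ examples and $d$ parameters, the first term is often of order $d\ln m$ and the second of order $m$, so the computable bound does not tend to zero. Ujváry et al. (2023) and Maurer, Mirzaei and Pontil (2026) recover the first term by integrating the mean loss over temperatures. They discretize this integral on a grid, and a mean must be evaluated at each grid point. Since every Gibbs draw amounts to training a model, the number of draws is the main cost of such bounds.

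In this paper, we obtain the tight complexity term with the fewest possible draws, up to a constant factor. We draw one hypothesis at a *random* temperature in each cell of a grid, and control this randomness with an empirical correction (Theorem 4).

Suppose that the KL divergence is at most $B$ and its symmetrized version at most $Be^L$, and let $\lambda=\ln\frac1\delta$. In the parameter range of Theorem 9, coming within $\varepsilon B$ of the disintegrated KL divergence takes
$$
\Theta\left(\frac{L}{\ln\big(1+\varepsilon+(\varepsilon^2L/\lambda)^{1/3}\big)}+\frac{\lambda L}{\varepsilon^2B}\right)
$$
draws. Left Riemann sums need $\Omega(L/\varepsilon)$ temperatures, even with exact means. For fixed $\delta$, the first term above is of order $L/\ln L$ at constant precision and $(L/\varepsilon)^{2/3}$ at high precision.

**Paper's Organization.** Section 2 recalls the existing bounds. Section 3 states ours, and Section 4 shows that their sampling cost is optimal. The appendix contains the proofs and a comparison with earlier work.

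## 2 PRELIMINARIES

### 2.1 Notations and Setting

A learning sample $\mathcal S\sim\mathcal D^m$ consists of $m$ i.i.d. examples from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. For a loss $\ell$ and a hypothesis $h\in\mathcal H$, the true and empirical risks are $R_{\mathcal D}(h)$ and $R_{\mathcal S}(h)$. A generalization gap is a function $\phi:\mathbb R^2\to\mathbb R$ of these risks. All functions are measurable, $[x]_+=\max(x,0)$, and $\mathrm{kl}$ is the KL divergence between Bernoulli distributions.

The prior $\pi$ is a positive density on $\mathcal H$ that does not depend on $\mathcal S$. A *parametric function* $\mu:\mathcal H\times(\mathcal X\times\mathcal Y)^m\to\mathbb R$, with $e^{-\mu(\cdot,\mathcal S)}$ integrable, defines the posterior $\rho_{\mathcal S}(h)\propto e^{-\mu(h,\mathcal S)}$. Leaving the dependence on $\mathcal S$ implicit, we write
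$$
U(h)=\mu(h,\mathcal S)+\ln\pi(h),\qquad \iota(h)=\ln\frac{\rho_{\mathcal S}(h)}{\pi(h)},
$$
$$
\mathrm{KL}=\mathrm{KL}(\rho_{\mathcal S}\|\pi),\qquad J=\mathrm{KL}(\rho_{\mathcal S}\|\pi)+\mathrm{KL}(\pi\|\rho_{\mathcal S}).
$$
We call $U$ the energy and $\iota$ the disintegrated KL divergence. Finally, we set $\lambda=\ln\frac1\delta$ and
$$
\Xi=\mathbb E_{\mathcal V\sim\mathcal D^m}\mathbb E_{g\sim\pi}\,e^{\phi(R_{\mathcal D}(g),R_{\mathcal V}(g))}.
$$

### 2.2 Disintegrated Bounds with Complexity Measures

Disintegrated bounds, which go back to Catoni (2007) and Blanchard and Fleuret (2007), concern a single sampled hypothesis.

**Theorem 1** (Rivasplata et al., 2020). *With probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$ and $h\sim\rho_{\mathcal S}$,*
$$
\phi(R_{\mathcal D}(h),R_{\mathcal S}(h))\le\iota(h)+\ln\Xi+\ln\tfrac1\delta .
$$

The term $\iota(h)$ contains the normalization constant of $\rho_{\mathcal S}$. The theorem that we improve avoids it.

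**Theorem 2** (Viallard et al., 2024). *With probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$, $h'\sim\pi$ and $h\sim\rho_{\mathcal S}$,*
$$
\phi(R_{\mathcal D}(h),R_{\mathcal S}(h))\le U(h')-U(h)+\ln\Xi+\ln\tfrac4{\delta^2}.
$$

Given $\mathcal S$, the mean of $\iota(h)$ is $\mathrm{KL}$, while the mean of $U(h')-U(h)$ is $J$.

## 3 INTEGRATING TEMPERATURES IN GENERALIZATION BOUNDS

Section 3.1 defines our complexity term, and Section 3.2 states the resulting bounds.

### 3.1 The Framework

For an inverse temperature $\beta\in[0,1]$, let $\rho_\beta\propto\pi e^{-\beta U}$, so that $\rho_0=\pi$ and $\rho_1=\rho_{\mathcal S}$. If $\pi\propto e^{-\omega}$, this is the Gibbs distribution of the parametric function $\beta\mu+(1-\beta)\omega$.

When $J<\infty$, the mean energy $u(\beta)=\mathbb E_{\rho_\beta}U$ is finite and non-increasing. The classical identity of thermodynamic integration (see Gelman and Meng, 1998) gives
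$$
\iota(h)=\int_0^1u(\beta)\,d\beta-U(h),\qquad \mathrm{KL}=\int_0^1[u(\beta)-u(1)]\,d\beta,\qquad J=u(0)-u(1).\tag{1}
$$
Theorem 2 thus replaces the integral by a single observation at $\beta=0$. We sample the integrand at random positions instead.

**Definition 3.** A *ladder* is a sequence $0=\beta_0<\dots<\beta_M=1$, whose cells have widths $w_k=\beta_k-\beta_{k-1}$. Given a ladder and an integer $n\ge1$, make the following independent draws for each cell $k$.

1. Pick $j$ uniformly in $\{0,\dots,n-1\}$ and draw $g_k\sim\rho_{\beta_{k-1}+jw_k/n}$.
2. If $n=1$, set $V_k=0$. Otherwise draw $a_k,a_k'\sim\rho_{\beta_{k-1}}$ and $b_k,b_k'\sim\rho_{\beta_k}$, and set
$$
V_k=w_k^2\,[U(a_k)-U(b_k)]_+\,[U(a_k')-U(b_k')]_+ .
$$

The *tempered complexity* of $h$ is
$$
\Gamma(h)=\sum_{k=1}^Mw_k\,[U(g_k)-U(h)]+\frac1{8n}\sum_{k=1}^MV_k .
$$

Only differences of energies appear, so no normalization constant is needed. The integer $n$ is fixed in advance, while the ladder may depend on $\mathcal S$ and on preliminary draws. Given $\mathcal S$, the hypothesis $h\sim\rho_{\mathcal S}$ is independent of all the other draws.

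### 3.2 Bounds with Tempered Complexities

#### 3.2.1 General Generalization Bound

**Theorem 4.** *For any $\mathcal D$, any $\mathcal H$, any loss $\ell$, any gap $\phi$, any prior $\pi$, any parametric function $\mu$, any ladder, any $n\ge1$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$, $h\sim\rho_{\mathcal S}$ and the auxiliary draws,*
$$
\phi(R_{\mathcal D}(h),R_{\mathcal S}(h))\le\Gamma(h)+\ln\Xi+n\ln\tfrac1\delta .
$$

For $M=n=1$, we have $\Gamma(h)=U(h')-U(h)$ with $h'\sim\pi$. With the same assumptions and the same draws, Theorem 4 is then smaller than Theorem 2 by $\ln\frac4\delta$.

The main gain comes from other choices of $M$ and $n$. Let $J_k=w_k[u(\beta_{k-1})-u(\beta_k)]$, which is the symmetrized KL divergence between the two ends of cell $k$.

**Proposition 5.** *Fix a sample $\mathcal S$ with $J<\infty$ and a ladder. The difference $\Gamma(h)-\iota(h)$ does not depend on $h$. Its expectation is at most $\sum_kJ_k$ if $n=1$, and for every $n$ it is at most*
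$$
\frac1{16n}\Big(19\sum_kJ_k+3\sum_kJ_k^2\Big).
$$

Balancing this against $n\lambda$ gives an excess of order $\sqrt{\lambda\sum_k(J_k+J_k^2)}+\lambda$. With random temperatures, the errors of the cells therefore add in squares.

#### 3.2.2 Practical Bound with a Fixed Ladder

From now on, the loss lies in $[0,1]$, $m\ge8$, $\delta<1$, and $\phi=m\,\mathrm{kl}[R_{\mathcal S}(h)\|R_{\mathcal D}(h)]$. Maurer (2004) proved that $\Xi\le2\sqrt m$ in this case. Hence, with probability at least $1-\delta$,
$$
m\,\mathrm{kl}[R_{\mathcal S}(h)\|R_{\mathcal D}(h)]\le\Phi:=\Gamma(h)+\ln(2\sqrt m)+n\lambda.\tag{2}
$$
For $L\ge1$ and an integer $N\ge1$, the *geometric ladder* is
$$
\beta_k=\frac{r^k-1}{e^L-1}\quad(0\le k\le N),\qquad r=e^{L/N}.
$$

**Corollary 6.** *With the geometric ladder and $n=1$, the bound (2) uses $N$ auxiliary draws and satisfies*
$$
\mathbb E[\Phi\mid\mathcal S]\le r\,\mathrm{KL}+\frac{(r-1)J}{e^L-1}+\ln\frac{2\sqrt m}\delta .
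$$

#### 3.2.3 Practical Bound with an Informed Ladder

To benefit from Proposition 5, we need cells with comparable values of $J_k$. One preliminary round suffices.

Take the geometric ladder with $N\ge3$, and draw independently $\tilde g_k\sim\rho_{\beta_k}$ for $0\le k\le N$. For $2\le k\le N-1$, set
$$
X_k=w_k\,[U(\tilde g_{k-2})-U(\tilde g_{k+1})]_+,\qquad q_k=1+\Big\lfloor NX_k\Big/\sum_iX_i\Big\rfloor,
$$
with $0/0=0$. Set $q_1=q_N=N$. The *informed ladder* splits each cell $k$ into $q_k$ equal parts.

We tune $n$ for samples that satisfy
$$
\mathrm{KL}\le B\qquad\text{and}\qquad J\le Be^L.\tag{3}
$$

**Corollary 7.** *Let $B>0$, $A=3B(r-1)$, $W=rA(2+A/N)$ and $n=\lceil\sqrt{W/\lambda}\,\rceil$. With the informed ladder, the bound (2) uses at most $21N$ auxiliary draws. For every $\mathcal S$ satisfying (3),*
$$
\mathbb E[\Phi\mid\mathcal S]\le\mathrm{KL}+2\sqrt{W\lambda}+\ln\frac{2\sqrt m}\delta .
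$$

The parameters $B$ and $L$ affect only the tightness. The bound (2) remains valid when (3) fails.

As an illustration, let $\pi$ be uniform on $[0,1]^d$, and let $\mu$ be $m$ times an empirical surrogate risk that is $1$-Lipschitz for the sup norm. Then $J\le m$. Moreover, $\mu\le\min\mu+1$ on a cube of side $1/m$, so $\mathrm{KL}\le1+d\ln m$.

Take $L=\ln m$, $B=1+d\ln m$ and $N=\lceil4L/\ln L\rceil$. Then $r\le L^{1/4}$ and $W=o(B^2)$. For fixed $\delta$, our bound on $\mathrm{kl}[R_{\mathcal S}(h)\|R_{\mathcal D}(h)]$ has mean $O(d\ln m/m)$ and uses $O(\ln m/\ln\ln m)$ draws. The bound of Theorem 2 has mean at least $J/m$. It stays bounded away from zero whenever the posterior improves on the prior's surrogate risk by a constant.

## 4 COUNTING THE NECESSARY DRAWS

### 4.1 General Setting

We now compare (2) with every bound that can be computed from tempered draws.

**Definition 8.** A *problem* is a tuple $(\mathcal D,\mathcal H,\ell,\pi,\mu)$ with a loss in $[0,1]$. The *record* of a hypothesis $g$ consists of $\mu(g,\mathcal S)$, $\pi(g)$ and its $m$ losses on $\mathcal S$.

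A *certificate with $K\ge1$ draws* is a randomized procedure that sees the record of $h\sim\rho_{\mathcal S}$. It adaptively picks at most $K$ values of $\beta$, sees the record of a fresh draw from each $\rho_\beta$, and outputs a number $\Phi$. It may depend on $m,\delta,B,L,\varepsilon$. It is

- *valid* if $\mathbb P\big(m\,\mathrm{kl}[R_{\mathcal S}(h)\|R_{\mathcal D}(h)]\le\Phi\big)\ge1-\delta$ for every problem;
- *$\varepsilon$-tight* if $\mathbb P\big(\Phi\le\iota(h)+\varepsilon B\big)\ge\frac12$ for every problem that satisfies (3) for all $\mathcal S$.

A certificate need not estimate $\iota(h)$ or come from a PAC-Bayesian argument.

### 4.2 The Optimal Number of Draws

**Theorem 9.** *Let $m\ge8$, $\delta\le\frac1{20}$, $L\ge1$, $B\ge12L$ and $\frac8B\ln\frac{2\sqrt m}\delta\le\varepsilon\le\frac1{128}$. The least number of draws of a valid $\varepsilon$-tight certificate is within universal constant factors of*
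$$
K_\star=\frac{L}{\ln\big(1+\varepsilon+(\varepsilon^2L/\lambda)^{1/3}\big)}+\frac{\lambda L}{\varepsilon^2B}.
$$
*This order is attained by Corollary 6 or Corollary 7. The lower bound already holds for the 0-1 loss and uniform priors.*

**Analysis.** We always have $K_\star=O(L/\varepsilon)$, and $K_\star=o(L/\varepsilon)$ as soon as $\lambda=o(\min\{L/\varepsilon,\varepsilon B\})$. For fixed $\delta$, the comparison with left Riemann sums (Appendix C.1) is as follows.

| Precision | Left Riemann sums of exact means | This paper (optimal) |
|---|---|---|
| $\varepsilon$ fixed, $L\to\infty$ | $\Omega(L)$ temperatures | $\Theta(L/\ln L)$ draws |
| $\varepsilon\le L^{-1/2}$ | $\Omega(L/\varepsilon)$ temperatures | $\Theta\big((L/\varepsilon)^{2/3}+L/(\varepsilon^2B)\big)$ draws |

### 4.3 The Need for Intermediate Temperatures

Additional draws from the prior and the posterior alone cannot give such a result.

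**Proposition 10.** *Let $\delta\le\frac1{20}$, and consider a valid certificate with $K$ draws, all at $\beta\in\{0,1\}$. Let $t=\ln(100(K+1))$ and $\Delta\ge2t$. There is a problem with a uniform prior, $\mu\in\{0,\Delta\}$ and $\iota\le t+1$, on which $\Phi\ge\Delta-t-2$ with probability at least $0.8$.*

On this problem, the complexity term of Theorem 2 is at most $\Delta$. Hence $K$ draws at the end points improve it by at most $\ln K+O(1)$.

## 5 CONCLUSION

We showed that a computable bound with an arbitrary complexity measure can be nearly as tight as the disintegrated KL bound, and we found the order of the number of Gibbs draws that this requires.

Like Theorem 2, our results assume exact sampling. By a coupling argument, a total variation error $\gamma$ per draw lowers the confidence by at most $(K+1)\gamma$. Our constants are not optimized, and we report no experiments. The lower bound concerns black-box certificates, so methods that use gradients or the structure of $\mu$ might need fewer draws. It also remains open to attain $K_\star$ without knowing $B$ and $L$.

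---

Appendix A proves the results of Section 3, Appendix B proves those of Section 4, and Appendix C discusses the literature.

## A PROOF OF THE MAIN RESULTS

For a fixed $\mathcal S$, let $\psi(\beta)=\ln\mathbb E_\pi e^{-\beta U}$. By Hölder's inequality, $\psi$ is finite and convex on $[0,1]$. We have $\psi(0)=0$ and $\iota(h)=-U(h)-\psi(1)$. Whenever $\beta$ and $\beta+t$ lie in $[0,1]$,
$$
\mathbb E_{\rho_\beta}e^{-tU}=e^{\psi(\beta+t)-\psi(\beta)}.\tag{4}
$$
If $J<\infty$, then $U$ is integrable under $\rho_0$ and $\rho_1$. Since $e^{-\beta U}\le1+e^{-U}$, dominated convergence gives $\psi'=-u$ on $[0,1]$, and (1) follows.

We also use the following consequence of $[y]_+\le e^{y-1}$:
$$
\mathbb Ee^Y\le1\ \Longrightarrow\ \mathbb E[Y]_+\le1/e.\tag{5}
$$

### A.1 Proof of Theorem 4

The next lemma replaces the unknown range in Hoeffding's lemma by two observations.

**Lemma 11.** *Let $f$ be a random variable with values in an interval of length $G\ge0$. Let $Y,Y'\ge0$ be independent, with $\mathbb Ee^{-Y}\le e^{-G}$ and $\mathbb Ee^{-Y'}\le e^{-G}$. Then*
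$$
\mathbb Ee^{\mathbb Ef-f}\cdot\mathbb Ee^{-YY'/8}\le1 .
$$

*Proof.* Suppose first that $G\le6$, and let $\theta=G/8\le3/4$. For $y\ge0$, put $\kappa=\min(y/8,1)$. Jensen's inequality gives
$$
\mathbb Ee^{-yY/8}\le\mathbb Ee^{-\kappa Y}\le e^{-\kappa G}=\max(e^{-\theta y},e^{-G}).
$$
Both terms of the maximum are at most $e^{-\theta G}(1-\theta+\theta e^{G-y})$. For the first, this is the weighted arithmetic-geometric mean inequality. For the second, it suffices that $\ln(1-\theta)+8\theta(1-\theta)\ge0$. This holds because the left side is concave, vanishes at $0$, and equals $\frac32-\ln4>0$ at $\frac34$.

Setting $y=Y'$ and taking expectations gives $\mathbb Ee^{-YY'/8}\le e^{-G^2/8}$. Hoeffding's lemma gives $\mathbb Ee^{\mathbb Ef-f}\le e^{G^2/8}$, which settles this case.

Suppose now that $G>6$. Let $\xi\in[0,G]$ be the distance from $f$ to the top of its interval, and write $\mathbb E\xi=pG$. By convexity and $pe^{-pG}\le1/(eG)$,
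$$
\mathbb Ee^{\mathbb Ef-f}=\mathbb Ee^{\xi-pG}\le(1+pe^G)e^{-pG}\le1+e^{G-1}/G .
$$
Moreover, $YY'/8\ge\min(Y,Y')^2/8\ge\min(Y,Y')-2$, so $\mathbb Ee^{-YY'/8}\le2e^{2-G}$. The product is at most $2e^{2-G}+2e/G\le2e^{-4}+e/3<1$. ∎

*Proof of Theorem 4.* We may assume $\Xi<\infty$. Condition on $\mathcal S$ and on the ladder. Fix a cell $k$, let $t=w_k/n$, and define
$$
f_j=\psi(\beta_{k-1}+jt)-\psi(\beta_{k-1}+(j+1)t),\qquad 0\le j<n.
$$
By convexity, the $f_j$ are non-increasing. Their range is thus $G=f_0-f_{n-1}$, and their average is $\bar f_k=[\psi(\beta_{k-1})-\psi(\beta_k)]/n$. By (4),
$$
\mathbb Ee^{\bar f_k-tU(g_k)}=\frac1n\sum_je^{\bar f_k-f_j}.
$$
For $n=1$, this equals $1$. For $n\ge2$, (4) also gives
$$
\mathbb Ee^{-t[U(a_k)-U(b_k)]}=e^{-f_0}e^{f_{n-1}}=e^{-G}.
$$
Lemma 11 therefore applies to $Y=t[U(a_k)-U(b_k)]_+$ and its independent copy $Y'$, whose product is $V_k/n^2$. In both cases,
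$$
\mathbb E\exp\Big(\bar f_k-\frac{w_k}nU(g_k)-\frac{V_k}{8n^2}\Big)\le1 .
$$
We multiply over the independent cells. Since $\sum_k\bar f_k=-\psi(1)/n$ and $\sum_kw_k=1$, we obtain
$$
\mathbb E\big[e^{(\iota(h)-\Gamma(h))/n}\,\big|\,\mathcal S,h\big]\le1.\tag{6}
$$
Write $\phi$ for $\phi(R_{\mathcal D}(h),R_{\mathcal S}(h))$. A change of measure from $\rho_{\mathcal S}$ to $\pi$ gives $\mathbb Ee^{\phi-\iota(h)}=\Xi$. By (6) and Jensen's inequality,
$$
\mathbb Ee^{(\phi-\Gamma(h))/n}\le\mathbb Ee^{(\phi-\iota(h))/n}\le\Xi^{1/n}.
$$
Markov's inequality concludes the proof. ∎

### A.2 Proof of Proposition 5

By (1), we have $\Gamma(h)-\iota(h)=\sum_kw_kU(g_k)-\int_0^1u+\frac1{8n}\sum_kV_k$, which does not involve $h$. Since $u$ is non-increasing,
$$
\mathbb E\,w_kU(g_k)=\frac{w_k}n\sum_{j=0}^{n-1}u\Big(\beta_{k-1}+\frac{jw_k}n\Big)\le\int_{\beta_{k-1}}^{\beta_k}u+\frac{J_k}n .
$$
This proves the claim for $n=1$.

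For $n\ge2$, let $X=w_k[U(a_k)-U(b_k)]$. This is the log-likelihood ratio of $P=\rho_{\beta_{k-1}}\otimes\rho_{\beta_k}$ against $P'=\rho_{\beta_k}\otimes\rho_{\beta_{k-1}}$, so $\mathbb EX=\mathrm{KL}(P\|P')=J_k$. By Pinsker's inequality,
$$
\mathbb E[-X]_+\le\mathbb E[e^{-X}-1]_+=\mathrm{TV}(P,P')\le\sqrt{J_k/2}.
$$
Hence $\mathbb EV_k=(\mathbb E[X]_+)^2\le(J_k+\sqrt{J_k/2})^2\le\frac32(J_k^2+J_k)$. Summing over $k$ gives the result. ∎

### A.3 Proof of Corollaries 6 and 7

*Proof of Corollary 6.* We may assume $J<\infty$. Write $u_k=u(\beta_k)$. Summation by parts and (1) give
$$
\sum_k\beta_{k-1}(u_{k-1}-u_k)=\sum_kw_k(u_k-u_N)\le\mathrm{KL}.
$$
The geometric ladder satisfies $w_k=(r-1)\big(\beta_{k-1}+\frac1{e^L-1}\big)$. Therefore
$$
\sum_kJ_k\le(r-1)\Big(\mathrm{KL}+\frac J{e^L-1}\Big).\tag{7}
$$
We conclude with Proposition 5 and $\mathbb E[\iota(h)\mid\mathcal S]=\mathrm{KL}$. ∎

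*Proof of Corollary 7.* The informed ladder has at most $4N-2$ cells, so we use at most $N+1+5(4N-2)\le21N$ draws.

Below, $J_k$ refers to the geometric ladder. Under (3), inequality (7) and $L\ge1$ give $\sum_kJ_k\le A$. For $2\le k\le N-1$, let
$$
Z_k=w_k[U(\tilde g_{k-2})-U(\tilde g_{k+1})],\qquad \xi_k=[J_k-Z_k]_+ .
$$
By (4) and the monotonicity of $u$,
$$
\mathbb Ee^{w_{k-1}[u_{k-1}-U(\tilde g_{k-2})]}\le1,\qquad \mathbb Ee^{w_{k+1}[U(\tilde g_{k+1})-u_k]}\le1 .
$$
Since $w_k=rw_{k-1}=w_{k+1}/r$, (5) yields $\mathbb E\xi_k\le(r+1/r)/e\le r$.

Next, $X_k\le Z_k+\xi_k$ and $\mathbb EZ_k=rJ_{k-1}+J_k+J_{k+1}/r$. Thus $\tau=\frac1N\sum_kX_k$ satisfies $\mathbb E\tau\le3rA/N+r$. As $J_k\le X_k+\xi_k$ and $X_k/q_k\le\tau$, we get
$$
\mathbb E[J_k/q_k]\le3rA/N+2r .
$$
This also holds for $k\in\{1,N\}$, where $J_k/q_k\le A/N$.

The divergences of the $q_k$ parts of cell $k$ are non-negative and sum to $J_k/q_k$. Hence the divergences $J_i'$ of the informed ladder satisfy
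$$
\sum_iJ_i'\le A,\qquad \mathbb E\sum_iJ_i'^2\le\sum_kJ_k\,\mathbb E[J_k/q_k]\le A(3rA/N+2r).
$$
Proposition 5 now gives $\mathbb E[\Gamma(h)-\iota(h)\mid\mathcal S]\le W/n$. Finally, $W/n+n\lambda\le2\sqrt{W\lambda}+\lambda$. ∎

## B PROOF OF THE OPTIMALITY RESULTS

We write $\lesssim$ for an inequality up to a universal constant, and set
$$
y=(\varepsilon^2L/\lambda)^{1/3},\quad v=\varepsilon^2B/\lambda,\quad\sigma=\ln(1+\varepsilon+y),\quad K_1=L/\sigma,\quad K_2=L/v .
$$
Then $K_\star=K_1+K_2$. The assumptions of Theorem 9 imply $y\le L$, $K_1\ge\frac12$, $\varepsilon B\ge3$ and $B\ge384$.

### B.1 Proof of the Upper Bound in Theorem 9

Validity is (2). For tightness, Markov's inequality reduces the task to showing $\mathbb E[\Phi-\iota(h)]_+\le\varepsilon B/2$.

By (5) and (6), the negative part of $\Phi-\iota(h)$ has mean at most $n/e\le n\lambda$. Recall that $2\ln\frac{2\sqrt m}\delta\le\varepsilon B/4$. By Appendix A.3, $\mathbb E[\Phi-\iota(h)]_+$ is therefore at most $A+\varepsilon B/4$ for Corollary 6, and at most $3\sqrt{W\lambda}+\varepsilon B/4$ for Corollary 7.

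If $y\le\varepsilon$, we use Corollary 6 with $N=\lceil L/\ln(1+\varepsilon/12)\rceil$. Then $A\le\varepsilon B/4$, and $N\lesssim L/\varepsilon\le2K_1$.

If $y>\varepsilon$, we use Corollary 7 with $N=\lceil L/(\eta\ln(1+\min(y,v)))\rceil$ and $\eta=1/2000$. Each of $r(r-1)$, $r-1$ and $L/N$ is at most $r^2-1\le2\eta\min(y,v)$. Hence
$$
W\lambda=6B\lambda\,r(r-1)+\frac{9B^2\lambda}L\,r(r-1)^2\frac LN\le(12\eta+72\eta^3)\varepsilon^2B^2\le\Big(\frac{\varepsilon B}{12}\Big)^2 .
$$
It remains to count the draws. If $y\le v$, then $\sigma\le2\ln(1+y)$ gives $N\lesssim K_1$. If $v<y$, then $y^3\le v$ forces $v<y<1$, so $N\lesssim K_2$. ∎

### B.2 A Family of Hard Problems

Fix $\Delta_1,\dots,\Delta_N>0$ and a threshold $T>0$. For $\theta\in[3,\infty)^N$, let $\Sigma_\theta=\sum_i\theta_i$. Define a distribution on the *levels* $\{0,\dots,N\}$ by
$$
\nu_{\theta,\beta}(j)\propto\exp\Big(\sum_{i\le j}(\theta_i-\beta\Delta_i)\Big).
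$$

**Lemma 12.** *For each $\theta$, there is a problem with the 0-1 loss and a uniform prior in which, for every $\mathcal S$, each hypothesis has a level and the level of a draw from $\rho_\beta$ has law $\nu_{\theta,\beta}$. Moreover:*

*(a) For every $\mathcal S$, we have $\iota<\Sigma_\theta+1$ and $J\le\sum_i\Delta_i$.*

*(b) Neither the law of $\mathcal S$ nor the law of a record given $\mathcal S$ and the level depends on $\theta$.*

*(c) If $\Sigma_\theta\ge T+2$, every valid certificate satisfies $\mathbb P(\Phi<T\text{ and }h\text{ has level }0)\le2\delta$.*

*Proof.* Let $p_j=\nu_{\theta,0}(j)$. Summing a geometric series gives $e^{-\Sigma_\theta-1}<p_0\le e^{-\Sigma_\theta}$. Put $\alpha=(1-p_0)/2\ge0.47$, and define $\zeta$ by $(1-\zeta)^m=e^{-T}$.

An input $\mathbf x\in\{0,1\}^D$ has independent Bernoulli($\zeta$) coordinates, and its label is $0$. The prior is uniform on $\mathcal H=(0,1]^2$. The hypothesis $(h_1,h_2)$ predicts $x_{\lceil Dh_1/\alpha\rceil}$ if $h_1\le\alpha$, and predicts $0$ otherwise.

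Let $C_{\mathcal S}$ be the set of values $h_1\le\alpha$ that make no error on $\mathcal S$. Its length is $\alpha/D$ times a Binomial$(D,e^{-T})$ variable. We choose $D$, depending only on $T$ and $\delta$, so that this length is at least $\alpha e^{-T}/2$ with probability at least $1-\delta$.

Let $I_{\mathcal S}$ be the leftmost part of $C_{\mathcal S}$ of length $p_0$ if $C_{\mathcal S}$ is long enough, and $(1-p_0,1]$ otherwise. Hypotheses with $h_1\in I_{\mathcal S}$ get level $0$. The others get a level $j\ge1$ determined by $h_2$, through intervals of lengths $p_j/(1-p_0)$. At level $j$, we set $\mu=\sum_{i\le j}\Delta_i$.

Level $j$ has prior mass $p_j$, which gives the law $\nu_{\theta,\beta}$. Since $0\le\mu\le\sum_i\Delta_i$ and $\int e^{-\mu}\ge p_0$, (a) holds.

A hypothesis of level $0$ has all its losses equal to zero. Given any other level, $h_1$ is uniform outside $I_{\mathcal S}$. A non-zero loss vector produced by exactly $i$ of the $D$ coordinates then has probability $\frac{\alpha i/D}{1-p_0}=\frac i{2D}$. This proves (b).

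If $\Sigma_\theta\ge T+2$, then $p_0\le\alpha e^{-T}/2$, so $I_{\mathcal S}\subseteq C_{\mathcal S}$ with probability at least $1-\delta$. On this event, every hypothesis of level $0$ has gap $m\,\mathrm{kl}(0\|\zeta)=T$. Validity then gives (c). ∎

The *transcript* of a run consists of $\mathcal S$, the certificate's internal randomness, and the temperatures, levels and records of its at most $Q=K+1$ draws, including $h$.

**Lemma 13.** *Let $\delta\le\frac1{20}$ and $\sum_i\Delta_i\le Be^L$. Let $P_0$ and $P_1$ be distributions of $\theta$ such that $\theta_i\le\Delta_i-3$ for all $i$ under $P_0$, and*
$$
P_0\big(\Sigma_\theta\le\min(B,T-\varepsilon B)-1\big)\ge0.9,\qquad P_1(\Sigma_\theta\ge T+2)\ge1-\delta .
$$
*For a valid $\varepsilon$-tight certificate, the laws $\mathbb T_0,\mathbb T_1$ of the transcript under $P_0,P_1$ satisfy $\mathrm{KL}(\mathbb T_0\|\mathbb T_1)\ge\lambda/40$.*

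*Proof.* Let $E$ be the event that $\Phi<T$ and $h$ has level $0$. By Lemma 12(c), $\mathbb T_1(E)\le3\delta$.

Suppose that $\theta$ lies in the first displayed event. By Lemma 12(a), the problem satisfies (3), and tightness gives $\Phi<T$ with probability at least $\frac12$. Moreover, $\nu_{\theta,1}(0)\ge1-e^{-3}\ge0.95$. Thus $\mathbb T_0(E)\ge0.9\cdot0.45\ge0.4$.

By data processing and $\lambda\ge\ln20$, the divergence is at least $\mathrm{kl}(0.4\|3\delta)\ge0.4\lambda-1.113\ge\lambda/40$. ∎

We now choose the energy gaps. For an integer $1\le N\le\sqrt{BL}/7$, set
$$
s=\frac L{2N},\qquad c=\frac B{4N},\qquad\Delta_i=ce^{(i+1)s}.\tag{8}
$$
Then $\sum_i\Delta_i\le cNe^L\le Be^L$, and
$$
c(1-e^{-s})\ge\frac c2\min(s,1)\ge3 .
$$
Indeed, $cs/2=BL/(16N^2)\ge3$, and if $s\ge1$ then $c/2\ge B/(4L)\ge3$. In particular, $c\ge3$ and $\Delta_i\ge ce^s+3$.

The next lemma shows that one draw carries information about only a few coordinates of $\theta$.

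**Lemma 14.** *Assume (8), and let $c'\ge c$ and $\theta\in[c',c'e^s]^N$. For every $\beta$, the variance of $\nu_{\theta,\beta}$ is at most $11$. Moreover, an algorithm that knows $c'$, $\beta$ and the $\Delta_i$ can sample $\nu_{\theta,\beta}$ exactly while reading at most $8$ coordinates of $\theta$ in expectation.*

*Proof.* Let $k$ be the number of indices $i$ with $\beta\Delta_i\le c'$. The increment $\theta_i-\beta\Delta_i$ is at least $3$ for $i\le k-1$, non-negative for $i=k$, negative for $i=k+2$, and at most $-3$ for $i\ge k+3$.

Hence a mode $j_*\in\{k,k+1\}$ can be found by reading at most the coordinate $\theta_{k+1}$. Furthermore, for every $t\in\mathbb Z$,
$$
\chi(t):=\frac{\nu_{\theta,\beta}(j_*+t)}{\nu_{\theta,\beta}(j_*)}\le\bar\chi(t):=e^{-3[|t|-2]_+},
$$
where $\chi(t)=0$ if $j_*+t$ is not a level. The variance is thus at most $\sum_tt^2\bar\chi(t)\le11$.

To sample, propose $t$ with probability proportional to $\bar\chi(t)$, and accept with probability $\chi(t)/\bar\chi(t)$. Computing $\chi(t)$ reads at most $|t|$ coordinates. Since $\chi(0)=1$, the expected number of proposals is at most $\sum_t\bar\chi(t)$. By Wald's identity, the expected number of reads is at most $1+\sum_t|t|\bar\chi(t)\le8$. ∎

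### B.3 Proof of the Lower Bound in Theorem 9

Consider a valid $\varepsilon$-tight certificate, and let $Q=K+1\le2K$.

**Step 1: $Q\gtrsim K_2$.** Use (8) with $N=\lfloor\sqrt{BL}/7\rfloor\ge\sqrt{BL}/14$, and let $\gamma=2\varepsilon B/N$. Let every $\theta_i$ equal $c$ under $P_0$ and $c+\gamma$ under $P_1$. Lemma 13 applies with $T=B/4+\varepsilon B+1$.

When all coordinates equal $c'$, the distributions $\nu_{\theta,\beta}$ form an exponential family in $c'$ whose statistic is the level. By Lemma 14 and Taylor's formula, one draw contributes at most $11\gamma^2/2$ to the divergence. The chain rule and Lemma 12(b) give $\lambda/40\le11Q\gamma^2/2$. Hence $Q\gtrsim\lambda N^2/(\varepsilon B)^2\gtrsim K_2$.

**Step 2: $Q\gtrsim\min(K_1,\sqrt{BL})$.** Let $N=2^{16}Q$. If $N>\sqrt{BL}/7$, there is nothing to prove. Otherwise, use (8).

Put $\lambda'=\min(\lambda,3Q)$. The certificate is also valid at the level $\delta'=e^{-\lambda'}\in[\delta,\frac1{20}]$. Define $z>0$, $p$ and $d$ by
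$$
\frac{z^2}{1+z}=\frac{16\varepsilon^2N}{\lambda'},\qquad p=\frac1{4(1+z)},\qquad d=\frac{16\varepsilon}z,
$$
so that $Nd^2/p=64\lambda'$. We have $d\le p$. Indeed, if $z\ge1$ then $d/p\le128\varepsilon\le1$, and if $z\le1$ then $(d/p)^2=64\lambda'/(Np)\le512\lambda'/N\le1$.

We claim that $z>e^s-1$. Suppose otherwise. Let $\theta_i=c(1+z\omega_i)\in[c,ce^s]$, where the $\omega_i$ are independent Bernoulli variables with mean $p$ under $P_0$ and $p+d$ under $P_1$. The Chebyshev and Chernoff inequalities give
$$
P_0\Big(\sum_i\omega_i>N(p+\tfrac d4)\Big)\le\frac{16p}{Nd^2}\le0.1,\qquad
P_1\Big(\sum_i\omega_i<N(p+\tfrac{3d}4)\Big)\le e^{-Nd^2/(64p)}=\delta' .
$$
The first threshold corresponds to $\Sigma_\theta=\Sigma_0:=\frac B4\big(1+z(p+\frac d4)\big)\le B-1$. The second corresponds to $\Sigma_\theta=\Sigma_0+2\varepsilon B$. Lemma 13 therefore applies at level $\delta'$ with $T=\Sigma_0+\varepsilon B+1$, and gives $\mathrm{KL}(\mathbb T_0\|\mathbb T_1)\ge\lambda'/40$.

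On the other hand, by Lemmas 12(b) and 14, the transcript can be simulated by adaptively reading at most $8Q$ of the bits $\omega_i$ in expectation. In the chain rule, each newly read bit contributes $\mathrm{kl}(p\|p+d)\le2d^2/p$. By data processing,
$$
\mathrm{KL}(\mathbb T_0\|\mathbb T_1)\le16Qd^2/p=\lambda'/64 .
$$
This contradiction proves the claim.

Since $x\mapsto x^2/(1+x)$ is increasing, the claim gives
$$
4\sinh^2(s/2)\le16\varepsilon^2N/\lambda' .
$$
If $\lambda'=3Q$, this implies $s\lesssim\varepsilon\lesssim\sigma$. If $\lambda'=\lambda$, multiplying by $s$ gives $4s\sinh^2(s/2)\le8y^3$. Moreover,
$$
(e^{s/3}-1)^3\le se^{s/3}(e^{s/3}-1)^2\le s(e^{s/2}-1)^2\le4s\sinh^2(s/2),
$$
so $s\le3\ln(1+2y)\le6\sigma$. In both cases, $Q=2^{-17}L/s\gtrsim K_1$.

**Step 3: conclusion.** If $K_1\le\sqrt{BL}$, the two steps give $Q\gtrsim K_\star$. Otherwise $\sigma^2<L/B<1$, so $y\le e^\sigma-1\le2\sigma$. Then
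$$
K_2=\frac{L^2}{y^3B}\ge\frac{K_1}8\cdot\frac L{\sigma^2B}\ge\frac{K_1}8,
$$
and Step 1 suffices. ∎

### B.4 Proof of Proposition 10

Apply Lemma 12 with $N=1$, $\Delta_1=\Delta$ and $T=\Delta-t-2$. Consider the two values $\theta=t$ and $\theta=\Delta-t$. For both, $\nu_{\theta,0}(0)\le e^{-t}$ and $\nu_{\theta,1}(1)\le e^{-t}$.

Both transcripts are therefore within total variation $(K+1)e^{-t}=0.01$ of the one in which every prior draw has level $1$ and every posterior draw has level $0$. Lemma 12(c) applies to $\theta=\Delta-t$. Hence, for $\theta=t$, we have $\mathbb P(\Phi<T)\le2\delta+0.02<0.2$. Lemma 12(a) gives $\iota\le t+1$ for this problem. ∎

## C COMPARISON WITH THE LITERATURE

### C.1 About Maurer, Mirzaei and Pontil (2026)'s Bound

These authors insert (1) into Theorem 1 and replace the integral by the left Riemann sum $\sum_kw_ku(\beta_{k-1})$. They also treat samplers that are accurate in relative entropy, which we do not. Even when the means are known exactly, such sums have the following cost.

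**Proposition 15.** *Let $B\ge L\ge1$. There is a problem satisfying (3) on which the left Riemann sum of every ladder with $M$ cells exceeds $\int_0^1u$ by at least $BL/(4M)$. An excess of at most $\varepsilon B$ thus requires $M\ge L/(4\varepsilon)$.*

*Proof.* Let $d=\lfloor2B/L\rfloor\ge B/L$ and $\kappa=e^L-1$. Take $\pi=\mathcal N(0,I_d)$, and choose $\mu$ so that $U(h)=\kappa\|h\|^2/2$. Then $u(\beta)=\frac{d\kappa}{2(1+\kappa\beta)}$, so $\mathrm{KL}\le dL/2\le B$ and $J\le d\kappa/2\le Be^L$.

The numbers $s_k=\ln\frac{1+\kappa\beta_k}{1+\kappa\beta_{k-1}}$ sum to $L$. The excess is
$$
\frac d2\sum_k(e^{s_k}-1-s_k)\ge\frac d4\sum_ks_k^2\ge\frac{dL^2}{4M}\ge\frac{BL}{4M}.\qquad∎
$$

### C.2 About Ujváry et al. (2023)'s Bound

These authors use thermodynamic integration to evaluate PAC-Bayesian bounds on the averaged risk, with a trapezoidal rule. That rule overestimates the integral when $u$ is convex. Convexity fails for general parametric functions: with two energy levels, $u$ is a logistic curve. Theorem 4 uses only the convexity of $\psi$, which always holds.

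### C.3 About Partition Function Estimation

Consider energies in $\{0\}\cup[1,H]$ and a log partition ratio at most $q$. Then $O(q\ln H/\gamma^2)$ tempered draws estimate this log ratio within $\gamma=O(1)$ (Kolmogorov, 2018; Harris and Kolmogorov, 2025). Lower bounds were given by Kolmogorov (2018) and Guo et al. (2026).

The term $K_2$ is the analogue of this rate, with $q$, $\ln H$ and $\gamma$ replaced by $B$, $L$ and $\varepsilon B$. Step 1 of Appendix B.3 is a two-instance argument of the kind used by Guo et al., and we do not claim the form of $K_2$ as new.

These algorithms aim at errors of order one or less, for which their guarantees call for about $BL$ draws or more. A generalization bound tolerates much larger errors, but it must remain valid when the assumed parameters are wrong. The term $K_1$ appears in this coarser regime.

### C.4 Related Works

For $n=1$, inequality (6) is the identity behind annealed importance sampling (Jarzynski, 1997; Neal, 2001). Grosse et al. (2015) combine it with Markov's inequality to bound normalization constants. The use of (4) from both ends of a cell comes from the paired product estimator of Huber (2015), and geometric ladders appear in Bezáková et al. (2008).

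Holzmüller and Bach (2023) analyze Monte Carlo thermodynamic integration for bounded energies. The idea of refining a grid and then sampling within its cells comes from Novak (1992). He showed that adaptive randomized quadrature of a bounded monotone function has error of order $K^{-3/2}$ with $K$ exact evaluations, which is the origin of our exponent $2/3$. In our setting the evaluations are noisy and the range is unknown and possibly infinite, and Lemma 11 handles both difficulties.

Harel et al. (2025) give bounds for Markov processes that have not mixed. Their complexity term is governed by the initial energy, as in Theorem 2, so their result is complementary to ours.

To our knowledge, the empirical bound of Theorem 4 for $n\ge2$ and the characterization of Theorem 9 are new.
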